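# Maximum-Weighted λ-Colorable Subgraph: A Short Proof by First-Fit Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem **Maximum-Weighted λ-Colorable Subgraph (λ-MWCS)** asks for a heaviest union of λ independent sets in a vertex-weighted graph. Write $\mu_\lambda=\max\{\mu,\ \mu(1-1/\lambda)+1\}$. Wan et al. obtained the approximation bound $\beta_\lambda$ when an ordering with backward local independence number $\beta$ is given, and the bound $(2\gamma)_\lambda$ when an orientation with inward local independence number $\gamma$ is given. We derive both bounds from one rounding lemma, whose proof is a single use of Markov's inequality. A solution of a linear program is packed, vertex by vertex, into a short list of λ-colorable sets, and the heaviest set is returned. The packing never looks at the weights. A separate short induction proves the same bounds for the original algorithms of Wan et al., including their algorithm for orderings, which solves no linear program.

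**Keywords:** Coloring, iterated packing, approximation algorithm.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with positive rational vertex weights $w$, and let $\lambda$ be a positive integer. A set $F\subseteq V$ is *λ-colorable* if it splits into $\lambda$ independent sets, some of which may be empty. The task in **λ-MWCS** is to find such a set maximizing $w(F)=\sum_{v\in F}w(v)$. An algorithm has *approximation bound* $\rho$ if its output always weighs at least $1/\rho$ times the optimum. For $\lambda=1$ the problem is **Maximum-Weighted Independent Set (MWIS)**.

Two kinds of additional input make good approximations possible. Let $N(v)$ be the neighborhood of $v$. For an ordering $\prec$ of $V$, let $N_\prec(v)$ consist of the neighbors preceding $v$. The *backward local independence number* (BLIN) of $\prec$ is the largest size of an independent set contained in some $N_\prec(v)$. For an orientation $D$ of $G$, the *inward local independence number* (ILIN) is defined in the same way from the in-neighborhoods $N_D^{in}(v)$. The earlier results are these:

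- **MWIS** has approximation bound $\beta$ given an ordering with BLIN $\beta$ [1, 14], and $2\gamma$ given an orientation with ILIN $\gamma$ [7, 12].
- Running a $\mu$-approximation for **MWIS** $\lambda$ times gives the bound $[1-(1-1/(\mu\lambda))^\lambda]^{-1}$ for **λ-MWCS** [3].
- Given an ordering with BLIN $\beta$, a direct algorithm for **λ-MWCS** has bound $\beta+1-1/\lambda$ [14].

Wan, Yuan, Mao, Wang and Wang [13] then proved the bounds $\beta_\lambda$ for orderings and $(2\gamma)_\lambda$ for orientations, where

$$\mu_\lambda:=\max\left\{\mu,\ \mu\left(1-\frac1\lambda\right)+1\right\}.$$

Their proof introduces discounted weights, a candidate set, and a maximal inductively feasible subset of that set. Three double-counting arguments then compare the discounted weight of the candidate set with the output, with the optimum, and with the value of a linear program (LP).

This paper gives a shorter route to these two bounds.

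- Theorems 1 and 2 give polynomial-time algorithms with bound $\beta_\lambda$ for a given ordering and $(2\gamma)_\lambda$ for a given orientation. Both round an LP solution by the same lemma. None of the three objects above is needed, and the rounding uses the weights only to pick the best of at most $n+1$ sets.
- The ordering-based algorithm of [13] is faster than ours, since it solves no LP. Theorem 3 therefore proves the bounds for the algorithms of [13] themselves, replacing the three double counts by one induction.

The only outside fact used in the proofs is that LPs can be solved in polynomial time. We do not treat the separate result of [13] on cocomparability graphs.

The techniques have clear precedents. Our rounding is an instance of *iterated packing*, due to Parekh [8]. We follow the presentation of Parekh and Pritchard [9], including their way of keeping the list short. Related fractional colorings appear in [3, 5], and in wireless scheduling in [10, 11]. DeHaan and Friggstad [6] round an ordering-based LP to obtain an approximation scheme for **λ-MWCS** in chordal graphs. The LP of Section 4 and the count in Lemma 2 come from [13], and the averaging in Lemma 3 comes from [4, 10]. The induction in Section 5 is the standard local-ratio induction, in the fractional form of [2, 4]. Our contribution is the observation that plain packing, with the blocked sets bounded by Markov's inequality, already gives the exact bounds of [13].

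Section 2 proves the rounding lemma and a counting lemma. Sections 3 and 4 apply them to orderings and to orientations. Section 5 treats the original algorithms. Section 6, which the theorems do not need, proves that the bounds improve on [3] in the range claimed in [13].

## 2 Preliminaries

For a function $x$ on $V$, write $x(U)=\sum_{v\in U}x(v)$ and $w\cdot x=\sum_{v}w(v)x(v)$. Let $O$ be an optimal λ-colorable set, and $\mathbf 1_O$ its indicator vector. We say that a vector $x\ge 0$ *fits* an ordering $\prec$ if

$$x(v)+\frac1\lambda\,x(N_\prec(v))\le 1\qquad\text{for all } v\in V. \tag{1}$$

If $v$ has fewer than $\lambda$ neighbors in a λ-colored set, then some color is absent from these neighbors, so $v$ can join the set with that color. This is all we need in order to round a fitting vector.

**Lemma 1.** *Given a rational vector $x$ that fits a given ordering $\prec$, one can find in polynomial time a λ-colorable set of weight at least $w\cdot x$.*

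*Proof.* We maintain a list of λ-colored sets $F_j$ with positive *shares* $p_j$ that sum to 1. At first the list holds only the empty set, with share 1. We take the vertices in the order $\prec$ and put each $v$ into sets of total share exactly $x(v)$.

When the turn of $v$ comes, call a set *blocked* if it contains at least $\lambda$ neighbors of $v$. The total share $b$ of the blocked sets satisfies

$$\lambda b\ \le\ \sum_j p_j\,|F_j\cap N(v)|\ =\ x(N_\prec(v))\ \le\ \lambda\,(1-x(v)).$$

Hence the unblocked sets have total share at least $x(v)$. Add $v$ to them one after another until the share $x(v)$ is reached. If the last of them would overshoot, first split its share between two copies of the set, and add $v$ to just one copy. This leaves the total share of every earlier vertex unchanged.

At the end $\sum_j p_j\,w(F_j)=w\cdot x$, so the heaviest set weighs at least $w\cdot x$. Each vertex causes at most one split, so there are at most $n+1$ sets. All shares are multiples of $1/q$, where $q$ is a common denominator of the entries of $x$. The running time is therefore polynomial. ∎

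We call this procedure the *first-fit packing* of $x$ in $\prec$. The next lemma will show that a scaled copy of $O$ is feasible for our LPs.

**Lemma 2.** *Let $c>0$, and let $A\subseteq N(v)$ contain no independent set of size greater than $\mu$. Then*

$$\mathbf 1_O(v)+\frac c\lambda\,|O\cap A|\ \le\ (c\mu)_\lambda .$$

*Proof.* Each of the $\lambda$ color classes of $O$ has at most $\mu$ vertices in $A$, and a class containing $v$ has none. So the left side is at most $c\mu$ if $v\notin O$, and at most $1+c\mu(1-1/\lambda)$ if $v\in O$. ∎

## 3 Ordering-Based Selection

Let $\prec$ be a given ordering with BLIN at most $\beta$. Lemma 2, with $A=N_\prec(v)$ and $c=1$, says that $\mathbf 1_O/\beta_\lambda$ fits $\prec$. This suggests an algorithm with two steps:

1. Maximize $w\cdot x$ over all $x\ge0$ satisfying the linear constraints (1).
2. Return the heaviest set in the first-fit packing of $x$ in $\prec$.

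Step 1 gives $w\cdot x\ge w(O)/\beta_\lambda$, and by Lemma 1 the output weighs at least $w\cdot x$. This proves the first theorem.

**Theorem 1.** *Given an ordering with BLIN at most $\beta$, the above algorithm runs in polynomial time and has approximation bound $\beta_\lambda$ for **λ-MWCS**.*

## 4 Orientation-Based Selection

Let $D$ be a given orientation with ILIN at most $\gamma$. Consider the LP

$$\max\ w\cdot x\quad\text{subject to}\quad x\ge0,\qquad x(v)+\frac2\lambda\,x(N_D^{in}(v))\le1\quad\text{for all } v\in V. \tag{2}$$

Lemma 2, with $A=N_D^{in}(v)$ and $c=2$, says that $\mathbf 1_O/(2\gamma)_\lambda$ is feasible. It remains to find an ordering in which to pack.

**Lemma 3.** *For every rational feasible solution $x$ of (2), one can find in polynomial time an ordering that $x$ fits.*

*Proof.* We claim that every nonempty $U\subseteq V$ has a vertex $v$ with

$$x(N(v)\cap U)\ \le\ 2\,x(N_D^{in}(v)\cap U). \tag{3}$$

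This is clear if $x$ vanishes on $U$. Otherwise, multiply each side of (3) by $x(v)$ and sum over $v\in U$. The two sums are equal, since each edge $uv$ inside $U$ contributes $2x(u)x(v)$ to both. So (3) cannot fail at every $v\in U$.

Starting from $U=V$, place such a vertex $v$ last among the vertices of $U$, remove it from $U$, and repeat. When $v$ is removed, $N(v)\cap U=N_\prec(v)$. Thus (2) and (3) give (1). ∎

The algorithm now has three steps:

1. Compute an optimal solution $x$ of (2).
2. Compute an ordering $\prec$ that $x$ fits, as in Lemma 3.
3. Return the heaviest set in the first-fit packing of $x$ in $\prec$.

By Lemma 1, the output weighs at least $w\cdot x\ge w(O)/(2\gamma)_\lambda$. This proves the second theorem.

**Theorem 2.** *Given an orientation with ILIN at most $\gamma$, the above algorithm runs in polynomial time and has approximation bound $(2\gamma)_\lambda$ for **λ-MWCS**.*

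## 5 Local-Ratio Selection

Both algorithms of [13] select their output $F$ by two passes over an ordering $\prec$:

1. From the last vertex to the first, set $\overline w(v)=w(v)-\frac1\lambda\sum_u\max\{\overline w(u),0\}$, where $u$ ranges over the neighbors of $v$ that follow it.
2. Start with $F=\emptyset$. From the first vertex to the last, add $v$ to $F$ if $\overline w(v)>0$ and $v$ has fewer than $\lambda$ neighbors in $F$.

As in Section 2, each added vertex finds a free color, so $F$ is λ-colorable. These passes can take the place of Lemma 1, and they do not need to know $x$.

**Lemma 4.** *For arbitrary real weights $w$, the set $F$ satisfies $w(F)\ge w\cdot x$ for every $x$ that fits $\prec$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $v$ be the last vertex and let $d=\max\{w(v),0\}$. Define $w'$ on $V\setminus\{v\}$ by lowering the weight of each neighbor of $v$ by $d/\lambda$. On $G-v$ with weights $w'$, the passes compute the same values $\overline w$, and hence output $F'=F\setminus\{v\}$. The restriction $x'$ of $x$ still fits, so $w'(F')\ge w'\cdot x'$ by induction.

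If $d=0$, then $v\notin F$. If $d>0$, then $v\in F$ or $v$ has at least $\lambda$ neighbors in $F'$. In both cases, using (1),

$$w(F)-w'(F')=d\left(\mathbf 1_F(v)+\frac{|F'\cap N(v)|}{\lambda}\right)\ \ge\ d\ \ge\ d\left(x(v)+\frac{x(N(v))}{\lambda}\right)\ \ge\ w\cdot x-w'\cdot x'.$$

Adding $w'(F')\ge w'\cdot x'$ completes the proof. ∎

The ordering-based algorithm of [13] runs the two passes on the given ordering. For it, apply Lemma 4 to $x=\mathbf 1_O/\beta_\lambda$, which fits by Lemma 2.

The orientation-based algorithm of [13] solves (2) and runs the two passes on a *surplus-preserving* ordering. This is exactly an ordering built by rule (3), as in Lemma 3. For it, apply Lemma 4 to the optimal solution $x$ of (2), whose value is at least $w(O)/(2\gamma)_\lambda$. We obtain Theorems 1 and 2 of [13] in their original form.

**Theorem 3.** *Given an ordering with BLIN at most $\beta$, the ordering-based algorithm of [13] has approximation bound $\beta_\lambda$. Given an orientation with ILIN at most $\gamma$, the orientation-based algorithm of [13] has approximation bound $(2\gamma)_\lambda$.*

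## 6 Comparison of Bounds

For $\lambda\le\mu$ we have $\mu_\lambda=\mu$, so the bounds equal those quoted for **MWIS**. The improvement over [3] for $1<\lambda<2\mu$ rests on an inequality that is stated in [13] without proof.

**Lemma 5.** *For integers $\mu$ and $\lambda$ with $1<\lambda<2\mu$, we have $[1-(1-1/(\mu\lambda))^\lambda]^{-1}>\mu_\lambda$.*

*Proof.* Put $s=1/(2\mu\lambda-1)$, $a=(1+s)^\lambda$ and $b=(1-s)^\lambda$, so that $(1-1/(\mu\lambda))^\lambda=b/a$. We have $\binom\lambda{2j+1}\le\lambda\binom\lambda{2j}$ for all $j\ge0$, strictly for $j=1$. The binomial theorem therefore gives $a-b<\lambda s(a+b)$. Hence

$$\frac1{1-b/a}=\frac12+\frac{a+b}{2(a-b)}>\frac12+\frac1{2\lambda s}=\mu+\frac{\lambda-1}{2\lambda}.$$

The last expression exceeds $\mu$. It is also at least $\mu+(\lambda-\mu)/\lambda=\mu(1-1/\lambda)+1$, because $\lambda\le2\mu-1$. ∎

Taking $\mu=\beta$ and $\mu=2\gamma$ gives the improvement for $1<\lambda<2\beta$ and for $1<\lambda<4\gamma$, respectively.

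## References

1. K. Akcoglu, J. Aspnes, B. DasGupta, and M.-Y. Kao. Opportunity cost algorithms for combinatorial auctions. *Applied Optimization* 74: 455–479, 2002.
2. R. Bar-Yehuda and D. Rawitz. Using fractional primal-dual to schedule split intervals with demands. *Discrete Optimization* 3(4): 275–287, 2006.
3. A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM Journal on Computing* 31(2): 331–352, 2001.
4. R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira. Scheduling split intervals. *SIAM Journal on Computing* 36(1): 1–15, 2006.
5. Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming* 135: 123–148, 2012.
6. I. DeHaan and Z. Friggstad. Approximate minimum sum colorings and maximum $k$-colorable subgraphs of chordal graphs. arXiv:2406.18835.
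7. F. Kammer and T. Tholey. Approximation algorithms for intersection graphs. *Algorithmica* 68(2): 312–336, 2014.
8. O. Parekh. Iterative packing for demand and hypergraph matching. *Proc. IPCO* 2011. arXiv:1604.00310.
9. O. Parekh and D. Pritchard. Generalized hypergraph matching via iterated packing and local ratio. *Proc. WAOA* 2014. arXiv:1604.00322.
10. P.-J. Wan. Multiflows in multihop wireless networks. *Proc. ACM MobiHoc* 2009, 85–94.
11. P.-J. Wan, Y. Cheng, Z. Wang, and F. Yao. Multiflows in multi-channel multi-radio multihop wireless networks. *Proc. IEEE INFOCOM* 2011.
12. P.-J. Wan, X. Jia, G. Dai, H. Du, and O. Frieder. Fast and simple approximation algorithms for maximum weighted independent set of links. *Proc. IEEE INFOCOM* 2014, 1653–1661.
13. P.-J. Wan, H. Yuan, X. Mao, J. Wang, and Z. Wang. Maximum-weighted λ-colorable subgraph: revisiting and applications. *Proc. WASA* 2017.
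14. Y. Ye and A. Borodin. Elimination graphs. *ACM Transactions on Algorithms* 8(2): 14:1–14:23, 2012.
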